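# On Privacy of Federated Averaging Langevin Dynamics with Shared Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated averaging Langevin dynamics (FA-LD) lets clients mix independent noise with noise that they all share. Its known privacy guarantee degrades with the numbers of iterations and clients, and is void when all noise is shared. For strongly log-concave targets and exact gradients, we determine the worst-case Gaussian differential privacy of the released sample up to universal constants. The result covers every number of clients, local steps and rounds, and every noise correlation. With short rounds, the sample is as private as an exact posterior draw, with the same leading constant. With long rounds, convex local updates can make the shared noise cancel in the average. For fully shared noise, condition number $\kappa$ and learning rate $1/(2L)$, the transition occurs at $\Theta(\sqrt{\kappa/\log\kappa})$ local steps. We also give a counterexample to the published guarantee under device sampling.

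## 1 Introduction

Bayesian federated learning aims to sample from a posterior whose data stay on $N$ separate clients. Deng et al. (2021) proposed FA-LD for this task. Each client takes $K$ noisy gradient steps of size $\eta$, and the server averages the results. A fraction $\rho^2$ of the noise variance comes from a source shared by all clients.

Sharing improves their accuracy bound but worsens their privacy bound. For full participation, the latter corresponds to a Gaussian differential privacy parameter

$$\mu^2\lesssim \frac{\Delta^2\eta T}{\tau}\cdot\frac{N}{1-\rho^2},\tag{1}$$

where $T$ is the number of iterations, $\tau$ the temperature and $\Delta$ the gradient sensitivity.

Bound (1) protects every upload from an observer who knows the shared noise. The recipient of the final sample sees neither the uploads nor that noise, so much more may be true for that recipient. When the energy is $m$-strongly convex, an exact posterior draw has parameter $\mu_\pi=\Delta/\sqrt{m\tau}$ (Gopi et al., 2022). For $K=1$, FA-LD is the centralized Langevin algorithm, whose last iterate has the same guarantee (Bok et al., 2024). For $K>1$, the noise passes through different nonlinear maps before it is averaged, and these results no longer apply. This leaves the question:

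> *How private is the sample that FA-LD releases?*

We answer it with matching upper and lower bounds. Our contributions are the following.

- We determine the worst-case privacy of the sample up to universal constants, jointly in all parameters (Theorem 4.8).
- For short rounds, the factors $T$, $N$ and $1/(1-\rho^2)$ all disappear, and $\mu\le(1+o(1))\mu_\pi$. We identify how long a round can be before $\mu/\mu_\pi$ becomes unbounded.
- For long rounds, we construct convex losses on which the shared noise cancels. The factor $N/(1-\rho^2)$ in (1) is then attained, even against this weaker observer.
- We extend the bounds to device sampling, where we show that Theorem 6.1 of Deng et al. is false as stated.

## 2 Related work

**Federated sampling.** Plassier et al. (2023) refine the accuracy analysis of FA-LD and prove a lower bound on its bias. Liang et al. (2024) carry correlated noise over to Hamiltonian Monte Carlo. Neither determines the privacy of the output.

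**Privacy of the last iterate.** Wang et al. (2015) showed that posterior sampling can be private without added noise. For centralized noisy gradient descent, hiding the intermediate iterates improves privacy (Feldman et al., 2018; Chourasia et al., 2021; Altschuler and Talwar, 2022). Bok et al. (2024) found the exact parameter in the strongly convex case.

Our upper bound follows their method of shifting one run onto another, which is related to the coupling of Arnaudon et al. (2006). The new difficulty is that shared noise allows only one shift for all clients, although their gaps point in different directions.

**Privacy with local steps.** Noble et al. (2022) and Heikkilä (2025) study sums of independent client noises and compose over rounds. Sun et al. (2024) obtain bounds that converge in $T$ when noise is added once per round, after local training. These works do not treat noise shared inside the local steps. Hasırcıoğlu and Gündüz (2022) observed that an aggregate can reveal which clients were sampled, and Example 4.13 uses this effect.

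**Lower-bound devices.** Turning a vector by slowly changing projections is classical; see Kopecká and Müller (2014). Storing auxiliary information in the iterate is also a known way to prove privacy lower bounds, as Annamalai (2024) does for non-convex losses.

## 3 Preliminaries

### 3.1 Federated averaging Langevin dynamics

There are $N\ge2$ clients with equally many records. Client $c$ has energy $f^c(\theta)=N\sum_i l(\theta;x_{c,i})$. The target is $\pi\propto e^{-f/\tau}$, where $f=\frac1N\sum_cf^c$.

Write $\alpha=1-\rho^2$. All clients start from a point $\theta_0$ that does not depend on the data, and update

$$\theta^c_{k+1}=\theta^c_k-\eta\nabla f^c(\theta^c_k)+\sqrt{2\eta\tau}\,\big(\rho\,\dot\xi_k+\sqrt{\alpha N}\,\xi^c_k\big).\tag{2}$$

The vectors $\dot\xi_k$ and $\xi^c_k$ are independent standard Gaussians. After every $K$ steps, which form a *round*, all local states are replaced by their average. The output is the average $\theta_T$ after $T=RK$ steps.

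### 3.2 Gaussian differential privacy

Let $\Phi$ be the standard normal distribution function. Two laws $P,P'$ are *$\mu$-close* if

$$P(E)\le\Phi\big(\Phi^{-1}(P'(E))+\mu\big)$$

for every event $E$, and likewise with $P$ and $P'$ exchanged. We use three facts from Dong et al. (2022).

1. The laws $\mathcal N(u,I)$ and $\mathcal N(u',I)$ are $\mu$-close if and only if $\|u-u'\|\le\mu$.
2. Suppose that, given any common past, the $k$-th terms of two sequences have $\mu_k$-close laws. Then the sequences are $(\sum_k\mu_k^2)^{1/2}$-close.
3. Being $\mu$-close is equivalent to the $(\epsilon,\delta)$-privacy inequalities for all $\epsilon\ge0$, with $\delta=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu)$.

By the third fact, closeness survives post-processing and mixing with common weights. It also survives weak limits, because those inequalities can be tested on continuous functions with values in $[0,1]$.

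## 4 Privacy analysis

### 4.1 Assumptions

We use the curvature and sensitivity assumptions of Deng et al., and their range $0<\eta\le1/(2L)$.

**Assumption 4.1 (Curvature).** For every dataset, each $f^c$ is $L$-smooth and $m$-strongly convex.

**Assumption 4.2 (Sensitivity).** $\|\nabla l(\theta;x)-\nabla l(\theta;x')\|\le\Delta$ for all $\theta,x,x'$.

Two datasets are *adjacent* if they differ in one record. Let $\mu_T$ be the least $\mu$ such that the laws of $\theta_T$ on adjacent datasets are always $\mu$-close. The worst case is over dimensions, losses, datasets and initial points.

Define $\mu_\infty$ in the same way for the stationary law of the synchronized iterates. Define $\bar\mu_T$ for the whole sequence $(\theta_K,\theta_{2K},\dots,\theta_T)$. In all three cases, the observer sees neither the shared noise nor individual uploads.

Throughout,

$$\kappa=L/m,\qquad a=1-\eta m,\qquad q=a^K,\qquad h=\min\{1,K\eta m\},\qquad s=\Delta(1-q)/m.$$

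Thus $h$ is the length of a round relative to the mixing time. The quantity $s$ bounds how far one record moves the average in one round. The symbols $C$, $\lesssim$ and $\asymp$ involve only universal constants.

### 4.2 Proof sketch

#### 4.2.1 Pushing one run onto another

Run FA-LD on adjacent datasets with the same noise. A *push* subtracts a vector $u^c_k$ from the update of client $c$ at step $k$ of the first run. It may depend only on noise drawn before that step. There are two types, and the type at each step is fixed in advance.

- A *common* push has $u^c_k=u_k$ for all $c$, and costs $\sup\|u_k\|^2$.
- An *individual* push is allowed when $\alpha>0$, and costs $\sup(\alpha N)^{-1}\sum_c\|u^c_k\|^2$.

The suprema are over the noise. Put $\mathcal C_\pi=2\eta\Delta^2/m$.

**Lemma 4.3 (Coupling).** Suppose pushes of total cost $\mathcal C$ make the two runs always end at the same point. Then the two laws of $\theta_T$ without pushes are $\mu_\pi\sqrt{\mathcal C/\mathcal C_\pi}$-close.

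A common push cannot follow each client's gap. The next lemma shows that pushing along the *initial* gap still works, because a convex gradient step cannot turn a gap quickly without shrinking it.

**Lemma 4.4 (Blind push).** Two copies of one round use the same data and noise, and start at distance at most $D$. Let $t\ge0$, $1\le J\le K$ and $W_J=\sum_{k=1}^Ja^{-2k}$.

(i) Common pushes of cost at most $t^2D^2/W_J$ make the final distance at most $qD\sqrt{(1-t)^2+\eta LJt^2}$.

(ii) If $t\le1$, individual pushes of cost at most $t^2D^2/(\alpha W_K)$ make it at most $qD(1-t)$.

**Lemma 4.5 (Last round).** Suppose runs on adjacent datasets start a round at distance at most $6s$. Pushes can make their averages coincide at the end of the round, at cost

$$\lesssim\mathcal C_\pi\Big(h+\frac{\kappa h^2}{1+\alpha\kappa h/N}\Big).$$

A blind push is efficient when it removes a small fraction of the gap. We therefore allow a gap of order $rs$ when $r$ rounds remain, and remove a fraction of order $1/r$. The excess costs then form a harmonic sum.

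#### 4.2.2 Cancelling the shared noise

Call a symmetric matrix *admissible* if its eigenvalues lie in $[1-\eta L,a]$. A *schedule* assigns an admissible $d_0\times d_0$ matrix $B^c_j$ to each client and step. Steps are counted backward, so $j=0$ is the last step.

Fix unit vectors $v_0,v$ and set $y^c_0=v_0$. Define

$$y^c_{j+1}=\begin{cases}B^c_jy^c_j,&K\nmid j+1,\\[2pt] \frac1N\sum_iB^i_jy^i_j,&K\mid j+1.\end{cases}$$

The vector $y^c_j$ measures how an input at client $c$ affects the output in direction $v_0$. With $\bar y_j=\frac1N\sum_cy^c_j$, the signal and the variance are proportional to

$$U=\sum_{j<T}\langle v,y^1_j\rangle,\qquad V=\sum_{j<T}\Big(\rho^2\|\bar y_j\|^2+\frac\alpha N\sum_c\|y^c_j\|^2\Big).$$

**Lemma 4.6 (Schedules are realizable).** Every schedule satisfies

$$\frac{\mu_T^2}{\mu_\pi^2}\ge\frac{\eta m}{2}\cdot\frac{U^2}{V}.\tag{3}$$

Losses in dimension $d_0+1$ suffice. If the schedule is the same in every round, (3) also holds for $T=\infty$.

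**Lemma 4.7 (Slow turn).** Let $\kappa\ge2$ and $\ell=\lceil20/(\eta L)\rceil$. For each integer $z\ge1$, admissible matrices can turn a given vector through a right angle, in any plane containing it, in $J=(z+1)\ell$ equal steps. Each step multiplies the norm by $a\lambda$, where $\lambda^{2J}=z/(z+1)$.

We call this a *$z$-turn*. If the clients turn toward directions that sum to zero, then $\bar y_j=0$ and the shared noise contributes nothing to $V$. The signal $U$ involves only client 1, so it keeps growing. Turning back before the averaging step allows this to be repeated over many rounds.

### 4.3 Full device participation

#### 4.3.1 Privacy of the released sample

Let $R_*=\min\{R,\lfloor1/h\rfloor\}$ and

$$\Gamma_R=h+\frac{\kappa h^2}{1+\alpha\kappa h/N}+\sum_{r=1}^{R_*}\frac{\kappa h^2}{r+\alpha\kappa h}.\tag{4}$$

**Theorem 4.8 (Main result).** Under Assumptions 4.1 and 4.2, for all $N\ge2$, $K,R\ge1$, $\rho\in[0,1]$ and $\eta\le1/(2L)$,

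$$\frac1C\big(1-a^{2T}+\Gamma_R\big)\ \le\ \frac{\mu_T^2}{\mu_\pi^2}\ \le\ 1-a^{2T}+C\,\Gamma_R .$$

The sum in (4) is of order $\kappa h^2\log(e/h)$ when $\alpha=0$ and $R\ge1/h$. It is at most $1$ when $\alpha=1$. This gives the two extreme cases.

**Corollary 4.9.**

$$\sup_T\frac{\mu_T^2}{\mu_\pi^2}\asymp\begin{cases}1+\kappa h^2\log(e/h),&\rho=1,\\ 1+\min\{\kappa h^2,\,Nh\},&\rho=0.\end{cases}$$

**Largest safe choice of $K$.** Take $\eta=1/(2L)$ and let $\kappa\to\infty$. With fully shared noise, $\sup_T\mu_T=O(\mu_\pi)$ if and only if $K=O(\sqrt{\kappa/\log\kappa})$. With independent noise and $N\ge\sqrt\kappa$, the condition is $K=O(\sqrt\kappa)$.

**Privacy at high accuracy.** The bias term in Theorem 5.9 of Deng et al. is at least $30\kappa\sqrt{hd\tau/m}$ in dimension $d$. Suppose that theorem certifies a Wasserstein error $\varepsilon\sqrt{d\tau/m}$. Then $\Gamma_R\le3\kappa h\le\varepsilon^2$, so

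$$\mu_T\le(1+C\varepsilon^2)\mu_\pi\qquad\text{for every }N\text{ and }\rho.$$

In this regime, sharing the noise costs almost no privacy against the recipient of the sample. The leading constant $1$ is optimal, by (9) below.

#### 4.3.2 Privacy at stationarity

Running the chain longer does not remove the cancellation.

**Theorem 4.10.** In the setting of Theorem 4.8,

$$\frac1C\Big(1+\frac{\kappa h^2}{1+\alpha\kappa h/N}+\frac{\kappa h^2}{1+\alpha\kappa h^2}\Big)\le\frac{\mu_\infty^2}{\mu_\pi^2}\le1+C\,\Gamma_\infty .$$

The two sides differ by a factor $O(\log(e/h))$, and by a constant when $\rho=0$. For $K\eta m\ge1$ they give

$$\mu_\infty^2\asymp\mu_\pi^2\min\Big\{\kappa,\frac{N}{1-\rho^2}\Big\}.$$

Thus two clients with fully shared noise can have a privacy parameter of order $\sqrt\kappa\,\mu_\pi$, already in dimension three. Two clients with independent noise always have $O(\mu_\pi)$.

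#### 4.3.3 Privacy of all broadcasts

**Corollary 4.11.** We have $\bar\mu_T^2\asymp R\mu_K^2$. In particular, if $K\eta m\le1$, then

$$\bar\mu_T^2\asymp\frac{\Delta^2\eta T}{\tau}\min\Big\{1+K\eta L,\ \frac{N}{1-\rho^2}\Big\}.$$

In this range, (1) is sharp for the broadcasts exactly when $1+K\eta L\gtrsim N/(1-\rho^2)$.

### 4.4 Partial device participation

In Scheme II of Deng et al., each round averages $S$ clients drawn uniformly without replacement.

**Theorem 4.12.** Let $2\le S\le N$ and $\tau_S=\tau(\rho^2+\alpha N/S)$. Theorem 4.8 holds for Scheme II with $(N,\Delta,\tau,\rho^2)$ replaced throughout by $(S,N\Delta/S,\tau_S,\rho^2\tau/\tau_S)$.

Hiding the sampled set therefore improves the worst-case Gaussian parameter by at most a constant. Sampling can still help at a fixed $\delta$. However, the amplification stated in Theorem 6.1 of Deng et al. fails even for a Gaussian mean.

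**Example 4.13.** Take $N=100$ clients with $100$ records each, and $l(\theta;x)=(\theta-x)^2/2$ for $x\in[0,1]$. Then $\Delta=1$ and $m=L=10^4$. Let $S=K=T=\tau=1$, $\rho=\theta_0=0$ and $\eta=5\cdot10^{-5}$, with full batches.

Choose $\delta_0=10^{-5}$ and $\delta_1=\delta_2=0$ in their theorem. Its condition $\eta\le0.01/\log(1.25/\delta_0)$ holds. With $\epsilon_1=2\sqrt{100\eta\log(1.25/\delta_0)}<0.485$, it asserts $(\epsilon,10^{-7})$-privacy for

$$e^\epsilon=1+(e^{\epsilon_1}-1)/100<1.0063 .$$

Give client 1 only ones and all other clients only zeros. Then $\theta_1\sim0.99\,\mathcal N(0,0.01)+0.01\,\mathcal N(0.5,0.01)$. Changing one record of client 1 to zero moves the second mean to $0.495$.

The event $\{\theta_1>0.5\}$ has probability at least $0.005$ before the change and at most $0.00481$ after it. Hence $\delta\ge0.005-1.0063\cdot0.00481>1.5\cdot10^{-4}$, which contradicts the asserted value.

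## 5 Conclusion

The sample released by FA-LD is as private as a posterior draw when rounds are short, however the noise is shared. When rounds are long, local convex dynamics can remove the shared noise from the average. Theorem 4.8 quantifies the whole transition.

Our results assume exact gradients and balanced clients. The hard instances have many records and either large heterogeneity or a distant initial point. The instance that produces the logarithm depends on $T$, and we do not know whether that logarithm persists at stationarity.

# Supplementary Material

**Roadmap.** Section A collects basic estimates. Sections B and C prove the upper and lower bounds of Theorem 4.8, together with their lemmas. Section D treats stationarity, broadcasts and partial participation.

## A Preliminaries

Let $A=\sum_{j<K}a^j$, so that $s=\eta\Delta A$. Since $\eta m\le1/2$,

$$h/2\le\eta mA=1-q\le h,\qquad\text{and}\qquad 4^{-h}\le q\le e^{-h}\ \text{ if }K\eta m\le1.\tag{5}$$

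Apply a gradient step for $f^c$ to two points that differ by $g$, and write the new difference as $a(g-\psi)$. Then $\psi$ is $\eta/a$ times a gradient increment of $f^c-\frac m2\|\cdot\|^2$, which is convex and $(L-m)$-smooth. Cocoercivity and $(L-m)/a\le L$ give $\|\psi\|^2\le\eta L\langle\psi,g\rangle$. Therefore

$$\|g-\psi\|^2\le\|g\|^2-\frac{\|\psi\|^2}{\eta L}.\tag{6}$$

In particular, a gradient step is $a$-Lipschitz.

We label the client with the changed record as client 1. The change moves its gradient step by at most $N\eta\Delta$. So a round without pushes turns a distance $D$ between adjacent runs into at most $qD+s$.

## B Upper bound

### B.1 Coupling

*Proof of Lemma 4.3.* Let $Z_k=(\dot\xi_k,\xi^1_k,\dots,\xi^N_k)$. By (2), a push has the same effect as replacing $Z_k$ by $\tilde Z_k=Z_k-v_k$. For a common push and an individual push, respectively, take

$$v_k=\frac{\big(\rho u_k,\sqrt{\alpha/N}\,u_k,\dots,\sqrt{\alpha/N}\,u_k\big)}{\sqrt{2\eta\tau}},\qquad v_k=\frac{(0,u^1_k,\dots,u^N_k)}{\sqrt{2\eta\tau\alpha N}}.$$

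In both cases, $2\eta\tau\|v_k\|^2$ is at most the cost of the push.

The past of $Z$ can be recovered recursively from the past of $\tilde Z$. Given that past, $\tilde Z_k\sim\mathcal N(-v_k,I)$. By composition, $\tilde Z$ and $Z$ are $\sqrt{\mathcal C/(2\eta\tau)}$-close.

Now feed both sequences to the algorithm on the first dataset. The sequence $Z$ gives its usual output. By hypothesis, $\tilde Z$ gives the output on the second dataset. Post-processing and $\mathcal C_\pi=2\eta\tau\mu_\pi^2$ finish the proof. ∎

### B.2 Blind push

*Proof of Lemma 4.4.* (i) Let $g_0$ be the initial gap and $t_k=ta^{-2k}/W_J$. At step $k\le J$, push by $a^kt_kg_0$. The total cost is at most $t^2D^2/W_J$.

Fix a client and write its gap after $k$ steps as $a^kg_k$. Then

$$g_k=g_{k-1}-\psi_k-t_kg_0,$$

where $(g_{k-1},\psi_k)$ satisfies (6), because (6) is homogeneous. Hence

$$\|g_k\|^2\le\|g_{k-1}\|^2-\frac{\|\psi_k\|^2}{\eta L}-2t_k\langle g_0,g_{k-1}-\psi_k\rangle+t_k^2\|g_0\|^2 .$$

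Substitute $g_{k-1}-\psi_k=(1-\sum_{j<k}t_j)g_0-\sum_{j\le k}\psi_j$ and sum over $k$:

$$\|g_J\|^2\le(1-t)^2\|g_0\|^2+\sum_{j=1}^J\Big(2\Big(\sum_{k=j}^Jt_k\Big)\langle g_0,\psi_j\rangle-\frac{\|\psi_j\|^2}{\eta L}\Big).$$

Completing the square bounds each summand by $\eta Lt^2\|g_0\|^2$. After step $J$, the norm $\|g_k\|$ does not increase. Averaging over the clients proves (i).

(ii) Take $J=K$. At step $k$, push each client along its own gap after the gradient step, by the smaller of that gap's length and $a^kt_kD$. Then $\|g_k\|\le(\|g_{k-1}\|-t_kD)_+$, so $\|g_K\|\le(1-t)D$. The cost is at most $t^2D^2/(\alpha W_K)$. ∎

### B.3 Last round

*Proof of Lemma 4.5.* Let $g^c_k$ be the gaps, now without rescaling. Let $\bar g_k$ be their average and $G_k=\frac1N\sum_c\|g^c_k\|$. We push only in the last $J$ steps, for some $J\le\min\{K,1/(\eta m)\}$.

Since $a^j\ge1-j/J$, we have $A\ge J/2$, and so $\eta\Delta\le2s/J$. Before the pushes begin,

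$$\|g^c_{K-J}\|\le6s+Ns\,\mathbf 1_{c=1},\qquad G_{K-J}\le7s .$$

*Common pushes.* Let $J=\min\{K,\lfloor1/(\eta L)\rfloor\}$. At each of the last $J$ steps, choose $u_k$ so that $\bar g_k=\bar g_{k-1}-\bar g_{K-J}/J$. This choice does not depend on the current noise, which cancels in the gaps. It gives $\bar g_K=0$.

The gradient steps change $\bar g_{k-1}$ by at most $\eta LG_{k-1}+\eta\Delta$. Hence $\|u_k\|\le(G_{k-1}+9s)/J$. Since $G_k\le G_{k-1}+\eta\Delta+\|u_k\|$,

$$G_k+11s\le(1+1/J)(G_{k-1}+11s).$$

Thus $G_k+11s\le18es<49s$ throughout, and the cost is at most $49^2s^2/J$. By (5), $s^2/A\le h\,\mathcal C_\pi/2$ and $A/J\le1+2\kappa h$. The cost is therefore $\lesssim\mathcal C_\pi h(1+\kappa h)$.

*Individual pushes.* Let $J=\min\{K,\lfloor1/(\eta m)\rfloor\}\ge A/2$. At each of the last $J$ steps, push client $c$ along its gap after the gradient step. Use the smaller of that gap's length and $(6s+3Ns\mathbf 1_{c=1})/J$.

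This absorbs the data perturbation, which is at most $2Ns/J$ at client 1, and closes every gap within $J$ steps. The cost is at most $81Ns^2/(\alpha J)\lesssim\mathcal C_\pi hN/\alpha$.

Taking the cheaper option proves the lemma. ∎

### B.4 Proof of the upper bound in Theorem 4.8

If $K\eta m>1$, the distance without pushes stays below $s/(1-q)\le2s$. Lemmas 4.5 and 4.3 then give the result. So assume $h=K\eta m$, which means $K\eta L=\kappa h$.

Number the rounds backward, so that round 1 is the last. Set

$$D_r=s\sum_{j<r}q^j,\qquad b_r=D_{r+1}-D_{r-1}=s(1+q)q^{r-1}.$$

Then $D_r=qD_{r-1}+s$ and $D_{r-1}\ge(r-1)b_r/2$. Using $W_K=q^{-2}(1-q^2)/(1-a^2)$, define

$$\mathcal C_r:=\frac{b_r^2}{W_K}=\frac{\Delta^2}{m^2}(1-a^2)(1-q^2)q^{2r}\le\mathcal C_\pi(1-q^2)q^{2r}.\tag{7}$$

**Claim.** For $r\ge4$, round $r$ can take a distance at most $D_{r+1}$ to a distance at most $D_r$, at cost at most

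$$\mathcal C_r\Big(1+\frac{C\kappa h}{r+\alpha\kappa h}\Big).\tag{8}$$

Introduce an auxiliary copy of the round. It uses the first dataset, starts where the second run starts, and receives no pushes. It ends within $s$ of the second run. So it suffices to bring the first run within $qD_{r-1}$ of this copy.

Lemma 4.4(ii) with $t=b_r/D_{r+1}$ does so at cost $\mathcal C_r/\alpha$.

For common pushes, take

$$J=\min\Big\{K,\Big\lfloor\frac{r}{8\eta L}\Big\rfloor\Big\}\ge1,\qquad \varepsilon=\frac{4\eta LJ}{r}\le\frac12,\qquad t=\frac{(1+\varepsilon)b_r}{D_{r+1}}.$$

Then, since $r\ge4$,

$$\begin{aligned}D_{r+1}^2\big((1-t)^2+\eta LJt^2\big)&=(D_{r-1}-\varepsilon b_r)^2+\eta LJ(1+\varepsilon)^2b_r^2\\&\le D_{r-1}^2-\varepsilon b_r^2\Big(r-1-\frac12-\frac{9r}{16}\Big)\le D_{r-1}^2 .\end{aligned}$$

So Lemma 4.4(i) reaches the required distance at cost $(1+\varepsilon)^2\mathcal C_rW_K/W_J$. There are two cases.

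- If $J=K$, this cost is at most $\mathcal C_r(1+12\kappa h/r)$.
- Otherwise $J\ge r/(16\eta L)$. By (5), $W_K\le16K$, and clearly $W_J\ge J$. The cost is then at most $576\,\mathcal C_r\kappa h/r$.

The cheaper of the common and individual options satisfies (8), which proves the claim.

The runs start together. By the claim, round 4, if present, ends at distance at most $D_4\le4s$. We do not push in rounds 3 and 2. The last round therefore starts at distance at most $6s$, and Lemma 4.5 applies.

It remains to add the costs. By (7), $\sum_{r\le R}\mathcal C_r\le\mathcal C_\pi(1-a^{2T})$ and $\mathcal C_r\le2he^{-2hr}\mathcal C_\pi$. Also,

$$\sum_{r\le R}\frac{e^{-2hr}}{r+\alpha\kappa h}\lesssim\sum_{r\le R_*}\frac1{r+\alpha\kappa h}.$$

This is immediate if $R=R_*$. Otherwise split the sum into blocks of length $R_*\ge1/(2h)$; block $j\ge0$ is at most $e^{-j}$ times the right side.

The total cost is at most $\mathcal C_\pi(1-a^{2T}+C\Gamma_R)$, and Lemma 4.3 concludes. ∎

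## C Lower bound

### C.1 Realizing a schedule

*Proof of Lemma 4.6.*

**The linear model.** Start (2) at $0\in\mathbb R^{d_0}$. Replace the gradient step of client $c$, at backward index $j$, by

$$X\mapsto B^c_jX\pm\mathbf 1_{c=1}\,N\eta\Delta v/2 .$$

Unrolling the recursion shows that a vector $I$ added at that client and step contributes $\langle y^c_j,I\rangle/N$ to $\langle v_0,X_T\rangle$. This statistic is therefore Gaussian, with mean $\pm\eta\Delta U/2$ and variance $2\eta\tau V$.

To prove (3), it now suffices to obtain these two models as weak limits of FA-LD on adjacent datasets. We do so by adding a coordinate $\zeta$ that acts as a clock.

**The energies.** Let $\nu=(m+L)/2$. Write the matrix that client $c$ applies at forward time $k$ as $I-\eta(\nu I+Q^c_k)$. Admissibility means $\|Q^c_k\|\le(L-m)/2$.

The numbers $\sigma_k=\eta\sum_{j<k}(1-\eta\nu)^j$ are distinct. Set $\omega_c=1$ for all $c$. Using disjoint bump functions, choose smooth, compactly supported, symmetric matrix functions $Q^c$ with

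$$Q^c(\omega_c\sigma_k)=Q^c_k,\qquad\|Q^c\|\le(L-m)/2 .$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For large $M$, put

$$\chi_M(X)=\chi\Big(\frac{\log(1+\|X\|^2)}{\log M}\Big),\qquad H^c_M(X,\zeta)=\tfrac12\chi_M(X)\,\langle X,Q^c(\zeta/M)X\rangle .$$

In the following estimates, constants may depend on the schedule but not on $M$. On the support of $H^c_M$ we have $\|X\|^2\le M$. Moreover,

$$\|X\|\,\|\nabla\chi_M\|+\|X\|^2\|\nabla^2\chi_M\|=O(1/\log M).$$

So the $XX$ block of $\nabla^2H^c_M$ is $\chi_MQ^c+O(1/\log M)$, and the other blocks are $O(M^{-1/2})$. Hence there are factors $\vartheta_M\to1$ with $\|\nabla^2(\vartheta_MH^c_M)\|\le(L-m)/2$. (If $L=m$, then $H^c_M=0$.) The functions

$$F^c(X,\zeta)=\frac\nu2\big(\|X\|^2+\zeta^2\big)-M\omega_c\zeta+\vartheta_MH^c_M(X,\zeta)$$

are thus $L$-smooth and $m$-strongly convex. For fixed $M$, the differences $\nabla F^c-\nabla F^{c'}$ are bounded.

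**The records.** Use the record space $\{1,\dots,N,+,-\}$ and $n$ records in total, with

$$l(\cdot\,;c)=F^c/n,\qquad l(\cdot\,;\pm)=F^1/n\mp\tfrac\Delta2\langle v,X\rangle .$$

Assumption 4.2 holds when $n$ is a large enough multiple of $N$. For any dataset, each client energy is a convex combination of the $F^c$ plus a linear function. So Assumption 4.1 holds too.

Give client $c$ copies of record $c$, except that one record of client 1 is $+$ or $-$. These two datasets are adjacent.

**The limit.** Start at $0$, fix the noise and let $M\to\infty$. On bounded sets of $X$, we eventually have $\nabla_XH^c_M=Q^c(\zeta/M)X$ and $\partial_\zeta H^c_M=O(1/M)$. By induction on $k$, $\zeta^c_k/M\to\sigma_k$, and all $X^c_k$ converge to their values in the linear model. This proves (3) for finite $T$.

**Stationarity.** Suppose the schedule repeats in every round. Choose nonzero $\omega_c$ with $\sum_c\omega_c=0$, and prescribe $Q^c(\omega_c\sigma_k)$ only for $k<K$. Averaging now resets the clock. The same induction works for every $R$, with losses that do not depend on $R$.

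A round is a random $q$-Lipschitz map. So the chain has a unique stationary law, within $1$-Wasserstein distance $q^R\,\mathbb E\|\theta_K\|/(1-q)$ of the law of $\theta_{RK}$.

We have $\|\nabla H^c_M\|=O(\|X\|)$ uniformly in $M$. Hence, in the first round, $(X^c_k,\zeta^c_k-M\omega_c\sigma_k)$ obeys a recursion with linear growth uniformly in $M$. Since $\sum_c\omega_c=0$, this gives $\sup_M\mathbb E\|\theta_K\|<\infty$. The limits in $R$ and $M$ can therefore be exchanged. ∎

### C.2 Slow turn

*Proof of Lemma 4.7.* Let $\phi=\pi/(2J)$. Bernoulli's inequality gives

$$1-\lambda\ge\frac1{2J(z+1)}=\frac{\ell}{2J^2}\ge\frac{4\phi^2}{\eta L}.$$

In the other direction, $1-\lambda\le\log(1/\lambda)\le1/(2J)\le\eta L/4$.

Let $y'$ be $y$ rotated by $\phi$ and scaled by $\lambda$, and put $\psi=y-y'$. Then

$$\|\psi\|^2\le\big((1-\lambda)^2+\phi^2\big)\|y\|^2\le\frac{\eta L}2(1-\lambda)\|y\|^2\le\frac{\eta L}2\langle\psi,y\rangle .$$

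The symmetric matrix $B=a\big(I-\psi\psi^\top/\langle\psi,y\rangle\big)$ maps $y$ to $ay'$. Its eigenvalues lie in $[a-\eta L/2,\,a]$, so it is admissible because $m\le L/2$. Repeating this $J$ times completes the turn. ∎

### C.3 Proof of the lower bound in Theorem 4.8

We apply (3) to three schedules. The largest of the three bounds gives the result. Note that $20\le\eta L\ell\le21$.

**Schedule 1: no turns.** Take every matrix equal to $aI$, and $v=v_0$. Then

$$\frac{\mu_T^2}{\mu_\pi^2}\ge\frac{1+a}2\cdot\frac{1-a^T}{1+a^T}\gtrsim1-a^{2T}\gtrsim hR_*\ge h.\tag{9}$$

**Schedule 2: cancellation in one round.** If $\kappa h\le42$, then (9) already covers the second term of (4). Otherwise $\kappa\ge2$ and $K\ge2\ell$.

Work in $\mathbb R^2$ with a unit vector $w\perp v_0$, and take $v=(v_0+w)/\sqrt2$. In backward time, clients 1 and 2 begin each round with $1$-turns from $v_0$ to $w$ and to $-w$, respectively. They then use $aI$. All other clients use $(1-\eta L)I$ throughout.

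In the last round, $\langle v,y^1_j\rangle\ge a^j/2$, and $y^1_j+y^2_j=0$ for $j\ge2\ell$. Also $\sum_j(1-\eta L)^{2j}\le\ell$. So this round contributes at least $A/2$ to $U$ and at most $4\ell+2\alpha A/N$ to $V$.

Each earlier round repeats the same vectors, scaled by a further factor $(1-2/N)(1-\eta L)^K\in[0,1/2]$. Therefore, by (5),

$$\frac{\mu_T^2}{\mu_\pi^2}\gtrsim\frac{\eta mA^2}{\ell+\alpha A/N}\asymp\frac{\kappa h^2}{1+\alpha\kappa h/N}.\tag{10}$$

**Schedule 3: cancellation in many rounds.** If $K\eta m>1$, then $R_*=1$, and the sum in (4) is at most the second term. So assume $h=K\eta m$.

Put $z_r=r+\lceil\alpha\kappa h\rceil$, which is of order $r+\alpha\kappa h$. Let $R'$ be the number of $r\le R_*$ with $2(z_r+1)\ell\le K$. Indices $R'<r\le R_*$ have $r+\alpha\kappa h\gtrsim\kappa h$. They contribute $O(hR_*)$ to (4), which (9) covers. We may thus assume $R'\ge1$, and this forces $\kappa\ge2$.

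Work in $\mathbb R^3$. Choose unit vectors $w_1,\dots,w_N\perp v_0$ with sum zero, and take $v=(v_0+w_1)/\sqrt2$. In backward round $r\le R'$, client $c$ does the following:

1. It begins with a $z_r$-turn from $v_0$ to $w_c$.
2. It uses $aI$ in the middle of the round.
3. It ends with a $z_r$-turn back to $v_0$.

In rounds $r>R'$, all clients use $(1-\eta L)I$.

The clients' vectors agree at the end of each round, so averaging does not change them. Round $r\le R'$ multiplies their norm by $qz_r/z_{r+1}$. Since $q^{R_*}\ge1/4$, throughout that round

$$\frac{z_1}{8z_r}\le\|y^c_j\|\le\frac{z_1}{z_r}.$$

Moreover, $\bar y_j=0$ outside at most $2(z_r+1)\ell\le4z_r\ell$ steps of the round. Since $\alpha K\le z_r\ell$, round $r$ adds at most $5z_1^2\ell/z_r$ to $V$. All rounds $r>R'$ together add at most $z_1^2\ell/z_{R'}$.

At every step, $\langle v,y^1_j\rangle\ge\|y^1_j\|/\sqrt2$. Writing $\Lambda=\sum_{r\le R'}1/z_r$, we obtain

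$$U\ge\frac{z_1K\Lambda}{8\sqrt2},\qquad V\le6z_1^2\ell\Lambda .$$

Hence

$$\frac{\mu_T^2}{\mu_\pi^2}\gtrsim\frac{\eta mK^2}{\ell}\,\Lambda\asymp\sum_{r\le R'}\frac{\kappa h^2}{r+\alpha\kappa h}.$$

Together with (9) and (10), this proves the lower bound. ∎

## D Stationarity, broadcasts and partial participation

*Proof of Theorem 4.10.* The upper bound follows from Theorem 4.8 by weak convergence. Schedules 1 and 2 repeat in every round, so they give the first two terms of the lower bound.

If $K\eta m>1$, the third term is at most the second. Otherwise set $z=\lfloor1/h\rfloor$. If $2(z+1)\ell>K$, then $\kappa h^2\lesssim1$ and the first term suffices.

In the remaining case, use the out-and-back pattern of Schedule 3 with this fixed $z$ in every round. Each round multiplies the norms by $\gamma=qz/(z+1)$, where $1/(z+1)\le1-\gamma\le2/z$. Summing geometric series gives $U\gtrsim Kz$ and $V\lesssim z(z\ell+\alpha K)$. By (3),

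$$\frac{\mu_\infty^2}{\mu_\pi^2}\gtrsim\frac{hK}{\ell+\alpha K/z}\asymp\frac{\kappa h^2}{1+\alpha\kappa h^2}.\qquad∎$$

*Proof of Corollary 4.11.* Composition over rounds gives $\bar\mu_T^2\le R\mu_K^2$.

For the converse, repeat the best one-round schedule from Section C.3. In the linear model, $X_{rK}=\bar BX_{(r-1)K}+I_r$. The matrix $\bar B$ is the same for both datasets, and the $I_r$ are independent copies of $X_K$.

The observer can compute $\sum_r\langle v_0,I_r\rangle$, whose squared signal-to-noise ratio is $R$ times that of one round. The convergence in Section C.1 is joint over all iterates, so $\bar\mu_T^2\gtrsim R\mu_K^2$. The explicit formula follows from (4) with $R=1$. ∎

*Proof of Theorem 4.12.* Condition on the sampled sets. Each round is then a full-participation round with the substituted parameters. Section B never requires the energies to be the same in different rounds, so its bound applies. Mixing over the sampled sets preserves that bound.

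For the lower bound, give clients $1,\dots,S$ a schedule from Section C.3 for the substituted parameters. Give the other clients any admissible schedule. Realize these with $\omega_c=1$, and add a coordinate $\zeta'$ with energy $\frac\nu2\zeta'^2-M\mathbf 1_{c>S}\,\zeta'$.

As $M\to\infty$, $\zeta'_T/M$ converges to a limit that vanishes exactly when only clients $1,\dots,S$ were ever sampled. This event has some probability $p>0$ under both datasets. On it, the limit of $\langle v_0,X_T\rangle$ follows the two Gaussian laws of Section C.1. Let $\mu'$ be their standardized separation.

Intersecting this event with half-lines gives events of probabilities $p\,\Phi(\mu'-t)$ and $p\,\Phi(-t)$ under the limiting laws. As $t\to\infty$, we have $\Phi^{-1}(p\,\Phi(-t))+t\to0$. The privacy parameter is therefore at least $\mu'$, and Section C.3 gives the required lower bound on $\mu'$. ∎
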